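# Nearly dimension-free weak error for diffusion models on arbitrary data and scheduling in space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models generate a sample by repeatedly evaluating a denoiser. For general data in dimension $d$, accuracy in total variation costs about $\sqrt d$ evaluations. Weak metrics have been proposed as a way around the dimension, but the resulting bounds still depend on it through the regularity of the data. We show that $O(\log^3 d)$ evaluations suffice to reproduce the local statistics of *every* bounded distribution. Given any law on small sets of coordinates, such as image patches or $n$-grams, our sampler matches almost all of the corresponding marginals, as well as every smooth function of features pooled over these sets. No smoothness, concentration, mixing or low-dimensional structure is assumed. The denoiser must accept one noise level per coordinate and have error of order $1/\log d$ per coordinate, uniformly in its input. We also prove lower bounds for all samplers at this accuracy. At least order $\log d/\log\log d$ evaluations are necessary, so a strictly dimension-free bound is impossible. The cost rises to $d^{1/2-o(1)}$ if all coordinates share one noise level, or if the denoiser is accurate only in mean square under the forward process.

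## 1 Introduction

The main cost of running a diffusion model is the number of calls to its denoiser. For arbitrary data in dimension $d$, this number is now understood when the denoiser is highly accurate in mean square and the error is measured in total variation (TV). About $\sqrt d$ calls are sufficient [8, 26] and necessary [27]. In practice, however, samples are judged through statistics such as patch histograms, $n$-gram frequencies and pooled convolutional features.

De Bortoli, Elie, Kazeykina, Ren and Zhang [13] proposed to escape the dimension by measuring the error through smooth test functionals. Their statistical term is indeed dimension-free. Their discretization term contains a Fisher information and a factor exponential in the Lipschitz constant of the score, and both can grow with $d$. This leaves a basic question open. Can a weak metric remove the polynomial cost in $d$ with no regularity assumption on the data?

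There is a real obstacle. A sampler with few steps makes a small error in every coordinate, so in high dimension its state is far from typical noisy data. The denoiser may then attribute that state to the wrong component of the distribution, even one of tiny weight. The sample ends in that component, and its simplest statistics are wrong by a constant.

Our main contribution is a sampler that overcomes this obstacle for **every** bounded distribution with $O(\log^3d)$ evaluations. We use functionals with two bounded linear derivatives, as in [13], and apply them to the empirical distribution of the windows of a sample. These statistics need not concentrate under the data. In particular, the sampler recovers the weights of modes that local statistics can tell apart.

The key idea is to schedule the generation in *space*. We generate one random window, then two, then four, and so on. Whatever the data, statistics of $n$ random windows and of $2n$ random windows agree except with probability exponentially small in $n$. This concentration comes from our own choice of windows, so it requires nothing of the data. A look-ahead discretization keeps the relative entropy of the first $2n$ generated windows, with respect to the data, below a small multiple of $n$. That is too little to force a large deviation. Each doubling therefore preserves the statistics, and there are only about $\log d$ doublings.

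We then show that such a schedule is close to optimal. No sampler can do with fewer than about $\log d$ evaluations, and every sampler that uses a common noise level needs polynomially many.

## 2 Background

The data have $d$ sites, each with a value in the closed unit ball $\mathcal B$ of $\mathbb R^p$. The case $p=1$ is the cube $[-1,1]^d$. Let $m_0$ be any probability measure on $\mathcal B^d$, and let $X\sim m_0$. For $\delta>0$, write $X^\delta=X+\sqrt\delta\,Z$, with $Z$ an independent standard Gaussian.

We use the stochastic localization form of the forward process [16, 22], which is a rescaled and time-changed Ornstein–Uhlenbeck process. Site $i$ is observed through
$$Y_i(s_i)=s_iX_i+W^i_{s_i},$$
where the $W^i$ are independent Brownian motions and $s_i\ge0$ is the signal-to-noise ratio of the site. The denoiser is $D(s,y)=\mathbb E[X\mid Y(s)=y]$. It is defined at every input by
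$$D(s,y)=\nabla_y\log\int\exp\Big(\sum_{i=1}^d\big(y_i\cdot x_i-\tfrac{s_i}2|x_i|^2\big)\Big)\,m_0(dx).\tag{1}$$
When all $s_i$ are equal, $D$ is equivalent to the usual score by Tweedie's formula. Networks with one noise level per site are used in [7, 23]. One *evaluation* returns $\widehat D(s,y)$ at one input, where $\widehat D$ approximates $D$.

Let $\mathcal W$ be any probability law on subsets $I\subset\{1,\dots,d\}$ of size at most $w$, where $1\le w\le d$. We call these subsets *windows*. They may overlap and need not be contiguous. The *local law* of a configuration $x\in(\mathbb R^p)^d$ is
$$L_x=\sum_I\mathcal W(I)\,\delta_{(I,x_I)}.$$
It records both the position and the content of a random window.

A functional $G$ of probability measures on pairs $\zeta=(I,z)$ has linear derivative $\frac{\delta G}{\delta m}$ if
$$G(m')-G(m)=\int_0^1\Big\langle\frac{\delta G}{\delta m}\big(\lambda m'+(1-\lambda)m,\cdot\big),\,m'-m\Big\rangle\,d\lambda$$
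for all $m,m'$. The second derivative is a linear derivative of $m\mapsto\frac{\delta G}{\delta m}(m,\zeta)$. We write $\mathrm{KL}$ for relative entropy.

## 3 Main result

### 3.1 The sampler and its schedule

Fix $\delta>0$ and a budget $K>0$. Set
$$T=1/\delta,\qquad J=\lceil\log_2(d/w)\rceil,\qquad R=J+2,\qquad h=RT/K.$$

Draw independent windows $I_1,\dots,I_{2^J}$ from $\mathcal W$, and define
$$S_{-1}=\emptyset,\qquad S_j=I_1\cup\dots\cup I_{2^j}\quad(0\le j\le J),\qquad S_{J+1}=\{1,\dots,d\}.$$
Note that $|S_j|\le w2^j$ for all $0\le j\le J+1$.

The output $\widehat X$ is built in $R$ stages, $j=0,\dots,J+1$. Stage $j$ generates the sites in $A_j=S_j\setminus S_{j-1}$. For $y\in(\mathbb R^p)^{A_j}$, let $\widehat D^j(t,y)$ be the $A_j$-components of $\widehat D$ at the following input:

- $(T,T\widehat X_i)$ at each finished site $i\in S_{j-1}$;
- $(t,y_i)$ at each active site $i\in A_j$;
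- $(0,0)$ at every other site.

Take a fresh Brownian motion $W$ and an independent Poisson process of rate $1/h$. Starting from $Y_0=b_0=0$, run on $[0,T]$
$$dY_t=b_t\,dt+dW_t,\qquad b_t=\widehat D^j\big(t+h,\;Y_t+h\,b_{t-}\big)\quad\text{at Poisson times},\tag{2}$$
with $b$ constant between these times. Then set $\widehat X_{A_j}=Y_T/T$.

The process (2) is simulated exactly by Gaussian increments. It is an Euler scheme on a random grid, with each query extrapolated one mean step ahead. The total number of evaluations is dominated by a Poisson variable of mean $K$. Stopping after $2K$ evaluations changes the output law by at most $e^{-K/3}$ in TV.

### 3.2 Error estimate

**Assumption 3.1.** The map $\widehat D$ is measurable, takes values in $\mathcal B^d$, and satisfies $|\widehat D_i(s,y)-D_i(s,y)|\le\eta$ for all $i,s,y$.

**Remark 3.2.** This allows a total squared error of $\eta^2d$, far more than TV guarantees tolerate. On the other hand, it applies at inputs that are atypical for the forward process. The proof only uses the mean squared error on the active sites, in each stage, at the inputs actually queried (see Lemma 7.1). Theorem 5.1 shows that the same accuracy under the forward process alone is not enough.

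**Assumption 3.3.** The functional $G$ satisfies $\big|\frac{\delta G}{\delta m}\big|\le1$ and $\big|\frac{\delta^2G}{\delta m^2}\big|\le1$.

For example, take $G(m)=\psi(\langle\phi,m\rangle)$. Here $\phi$ is any measurable feature map into the unit ball of a Euclidean space of any dimension, and $|\nabla\psi|\le1$, $\|\nabla^2\psi\|_{\rm op}\le1$. Then $G(L_x)$ is a network with receptive field $w$, average pooling and a smooth head.

**Theorem 3.4 (Weak error for arbitrary data).** *Let $m_0$ be any probability measure on $\mathcal B^d$ and let $\mathcal W$ be any law on windows of size at most $w$. Under Assumptions 3.1 and 3.3,*
$$\big|\mathbb E\,G(L_{\widehat X})-\mathbb E\,G(L_{X^\delta})\big|\;\le\;\mathcal E:=R\sqrt{\frac{10\,w}{\delta}\Big(\frac RK+\eta^2\Big)},\qquad R=\lceil\log_2(d/w)\rceil+2.$$
*Moreover,*
$$\sum_I\mathcal W(I)\,\mathrm{TV}\big(\mathrm{Law}(\widehat X_I),\mathrm{Law}(X^\delta_I)\big)\le\mathcal E/2.\tag{3}$$

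Thus $K=20\,wR^3/(\delta\varepsilon^2)$ gives error $\varepsilon$ whenever $\eta^2\le R/K$. The sampler depends on $\mathcal W$ but not on $G$. With one more derivative, we can include the smoothing and statistical errors.

**Corollary 3.5.** *Suppose in addition that $z\mapsto\frac{\delta G}{\delta m}(m,(I,z))$ is $1$-Lipschitz for all $m,I$. Then*
$$\big|\mathbb E\,G(L_{\widehat X})-\mathbb E\,G(L_X)\big|\le\sqrt{wp\delta}+\mathcal E.$$
*This is at most $6\varepsilon$ when $\delta=\varepsilon^2/(wp)$, $K=w^2pR^3/\varepsilon^4$ and $\eta\le\varepsilon^2/(wR\sqrt p)$.*

*If Assumption 3.1 holds instead for the denoiser of the empirical measure $m_0^N$ of $N$ independent draws from $m_0$, then*
$$\mathbb E\,\Big|\mathbb E\big[G(L_{\widehat X})\mid m_0^N\big]-\mathbb E\,G(L_X)\Big|\le\frac1{\sqrt N}+\sqrt{wp\delta}+\mathcal E.$$

These bounds have no hidden constants, and $d$ enters only through $R$.

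## 4 Analog for finite-state data

Consider sequences of $d$ tokens from an alphabet of size $p$, encoded as basis vectors of $\mathbb R^p$. Since $|x_i|=1$, the variable $s$ cancels in (1). Hence $D$ is the *ordinary* Gaussian denoiser at any single noise level, regarded as a function on the whole space.

The smoothing can also be undone. Let $\widetilde X_i$ be the token with the largest coordinate in $\widehat X_i$.

**Corollary 4.1.** *Let $m_0$ be any law on token sequences. Let $0<\varepsilon<1$, $\Gamma=\log(2wp/\varepsilon)$ and $\delta=1/(4\Gamma)$. Suppose that $K\ge80\,w\Gamma R^3/\varepsilon^2$ and that Assumption 3.1 holds with $\eta^2\le\varepsilon^2/(80\,w\Gamma R^2)$. Then*
$$\sum_I\mathcal W(I)\,\mathrm{TV}\big(\mathrm{Law}(\widetilde X_I),\mathrm{Law}(X_I)\big)\le\varepsilon.$$

*Proof.* These choices give $\mathcal E\le\varepsilon$. By a Gaussian tail bound, decoding $X^\delta_I$ fails to return $X_I$ with probability at most $wp\,e^{-1/(4\delta)}=\varepsilon/2$. Decoding cannot increase TV, so (3) gives the result. ∎

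For any language, then, the $w$-gram laws at almost all positions are reproduced with a number of evaluations nearly linear in $w$, logarithmic in the vocabulary size and polylogarithmic in the length.

## 5 Discussion on the optimality of the scheduler

We now consider all randomized, adaptive samplers, with unlimited computation between evaluations. Take $p=1$. A sampler knows $d$, $\eta$ and $\mathcal W$, and sees $m_0$ only through $\widehat D$. We call it *accurate* if
$$\big|\mathbb E\langle f,L_{\widehat X}\rangle-\mathbb E\langle f,L_X\rangle\big|\le\tfrac1{100}$$
for every pair $(m_0,\widehat D)$ satisfying Assumption 3.1, and every $f(I,z)$ that is bounded by $1$ and $1$-Lipschitz in $z$.

**Theorem 5.1 (Lower bounds).** *There are absolute constants $C,d_0$ such that the following holds for even $d\ge d_0$ and $0<\eta\le1/2$. Consider an accurate sampler that makes at most $K$ evaluations.*

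*(a) If $\mathcal W$ is uniform on the pairs $\{2i-1,2i\}$, then*
$$K\ge\frac{\log d}{C\log(1/\eta)}.$$

*(b) If $\mathcal W$ is uniform on single sites and every query has $s_1=\dots=s_d$, then*
$$K\ge\eta^C\sqrt{d/\log d}.$$

*(c) If $\mathcal W$ is uniform on single sites and the uniform bound in Assumption 3.1 is weakened to*
$$\mathbb E\,\big|\widehat D_i(s,Y(s))-D_i(s,Y(s))\big|^2\le\eta^2\quad\text{for all }i,s,$$
*then the bound in (b) holds even for unrestricted queries.*

Take $\eta=c/\log d$, with $c$ a small absolute constant. Corollary 3.5 gives an accurate sampler with $O(\log^3d)$ evaluations, and (a) shows that order $\log d/\log\log d$ is necessary. By (b), no scheduling in time alone comes close, whatever solver it uses: it needs $d^{1/2-o(1)}$ evaluations even for one-site statistics. Part (c) explains the form of Assumption 3.1.

**Remark 5.2.** All three lower bounds use the denoiser error. They make no claim about exact denoisers.

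## 6 Related works

**State-of-the-art results.** Bounds linear in $d$ without smoothness were proved in [3, 12]. The rate $\widetilde O(\sqrt d)$ of [8, 26] matches the lower bound of [27]. These results control TV on the whole vector and need accuracy only under the forward process, so Theorem 3.4 does not subsume them. Known bounds free of the ambient dimension pay for another quantity, such as entropy [1], a radius [18] or dual total correlation [10]. Each is polynomial in $d$ in the worst case. To our knowledge, no earlier sampler reproduces the local statistics of arbitrary data with subpolynomially many evaluations.

**Convergence in other modes.** The closest work is [13], from which we take the weak-error viewpoint and the use of functionals with two linear derivatives. There the functionals act on the law of the whole sample. Here they act on its local law, which restricts the tests and allows arbitrary data. For Langevin algorithms, [11] bounds the bias of low-dimensional marginals under strong log-concavity and sparse interactions. Normalized Wasserstein guarantees for a spin glass were obtained in [15] using a stable approximate denoiser. Relative entropy from the model to the data is studied in [14], where concentration properties of the data are exploited.

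**Other theoretical analyses.** Parallel sampling from conditional marginals is studied in [2], and a polynomial separation between masked and Gaussian diffusion appears in [10]. Geometric unmasking schedules are used in [9]. Conditioning on random coordinates goes back to the pinning lemma [21, 24].

Several of our tools have earlier sources. The entropy computation in Lemma 7.1 starts from the variational representation of [5, 20]. Randomized evaluation times appear in [25], Poisson clocks with Lyapunov functions in [17], and the convexity step is that of the concave–convex procedure [28]. The exchange argument in Lemma 7.2 follows [6], and its concentration step uses Hoeffding's lemma [19]. Hiding structure inside the denoiser error is the strategy of [27], although our instances and counting arguments differ.

## 7 Proof of Theorem 3.4

The first lemma controls one stage. The direction of the relative entropy matters, because it lets us transfer exponential estimates from the data to the sampler.

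**Lemma 7.1 (Entropy bound for one stage).** *Let $\nu$ be a probability measure with bounded support in a Euclidean space, and put*
$$F(t,y)=\log\int e^{y\cdot x-t|x|^2/2}\,\nu(dx).$$
*Run (2) with a bounded measurable map $g$ in place of $\widehat D^j$. Then*
$$\mathrm{KL}\big(\mathrm{Law}(Y_T/T)\,\big\|\,\nu*\mathcal N(0,\mathrm{Id}/T)\big)\le\frac h2\int|x|^2\,d\nu+\frac12\,\mathbb E\int_0^T|g-\nabla F|^2(t+h,Y_t+hb_t)\,dt.$$

For a configuration $x$ and windows $\mathbf I=(I_1,\dots,I_{2^J})$, define
$$L^j=2^{-j}\sum_{a\le2^j}\delta_{(I_a,x_{I_a})}\quad(0\le j\le J),\qquad L^{J+1}=L_x.$$
Set $\Delta_0=G(L^0)$ and $\Delta_j=G(L^j)-G(L^{j-1})$ for $j\geq1$. Each $\Delta_j$ is a function of $(\mathbf I,x_{S_j})$, and
$$G(L_x)=\sum_{j=0}^{J+1}\Delta_j.\tag{4}$$

**Lemma 7.2.** *Let $x$ be any random configuration independent of $\mathbf I$. Under Assumption 3.3, for $0\le j\le J+1$ and $\lambda\in\mathbb R$,*
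$$\log\mathbb E\,e^{\lambda(\Delta_j-\mathbb E\Delta_j)}\le5\lambda^22^{-j}.$$

Both lemmas are proved in the Appendix.

*Proof of Theorem 3.4.* Put $\kappa=(h+T\eta^2)/2$. Condition on $\mathbf I$, and fix a stage $j$ and a value $\xi\in(\mathbb R^p)^{S_{j-1}}$. Let $\nu$ be the $A_j$-marginal of the probability measure proportional to
$$\exp\Big(\sum_{i\in S_{j-1}}\big(T\xi_i\cdot x_i-\tfrac T2|x_i|^2\big)\Big)\,m_0(dx).$$
By Bayes' rule, the law of $X^\delta_{A_j}$ given $X^\delta_{S_{j-1}}=\xi$ is $\nu*\mathcal N(0,\delta\,\mathrm{Id})$.

Given $\widehat X_{S_{j-1}}=\xi$, stage $j$ is the process of Lemma 7.1 with $g=\widehat D^j$. By (1) and Assumption 3.1, $|g-\nabla F|^2\le\eta^2|A_j|$. Also $\int|x|^2d\nu\le|A_j|$. The relative entropy of the sampler's conditional law with respect to that of the data is therefore at most $\kappa|A_j|$, for every $\xi$.

Let $Q_j$ and $P_j$ be the laws of $(\mathbf I,\widehat X_{S_j})$ and $(\mathbf I,X^\delta_{S_j})$, where $X^\delta$ is independent of $\mathbf I$. The windows have the same law under both. The chain rule gives
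$$\mathrm{KL}(Q_j\|P_j)\le\kappa\,\mathbb E|S_j|\le\kappa w2^j.\tag{5}$$
Later stages never modify $\widehat X_{S_j}$, so their larger errors do not enter (5).

We use the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$, valid for bounded $f$. Apply it to $f=\pm\lambda(\Delta_j-\mathbb E_{P_j}\Delta_j)$, and use Lemma 7.2 with $x=X^\delta$:
$$\big|\mathbb E_{Q_j}\Delta_j-\mathbb E_{P_j}\Delta_j\big|\le\inf_{\lambda>0}\Big(\frac{\kappa w2^j}\lambda+5\lambda2^{-j}\Big)=\sqrt{20\kappa w}.$$
The scale $2^j$ has cancelled. Summing the $R$ terms of (4) bounds the error by $R\sqrt{20\kappa w}=\mathcal E$.

For (3), take $G(m)=\langle f,m\rangle$ with $|f|\le1$. The function $f(I,\cdot)$ can be chosen separately for each $I$. The supremum of the error over $f$ is thus twice the left side of (3). ∎

*Proof of Corollary 3.5.* The definition of the linear derivative gives
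$$|G(L_{x'})-G(L_x)|\le\sum_I\mathcal W(I)\,|x'_I-x_I|.$$
Since $\mathbb E|X^\delta_I-X_I|\le\sqrt{wp\delta}$, the first bound follows. The stated parameters give $\mathcal E\le\sqrt{20}\,\varepsilon$.

For the last claim, apply the first bound to $m_0^N$. The function $x\mapsto G(L_x)$ has oscillation at most $2$, so its empirical mean has variance at most $1/N$. ∎

## 8 Proof of Theorem 5.1

Each instance below depends on independent uniform hidden signs. We fix the random seed of the sampler, so that its next query and its output are functions of the *transcript* of past replies. Our estimates are uniform in the seed and can be averaged over it. It suffices to show that the signed error, averaged over the hidden signs, exceeds $1/100$. We may assume that exactly $K$ queries are made.

**Lemma 8.1.** *(i) If a random variable $r\in[0,4]$ has mean $1$, then $\mathbb E\sqrt r\le e^{-\mathrm{Var}(r)/18}$.*

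*(ii) Let $\theta$ be uniform on $\{\pm1\}^n$. Suppose that a random vector $\xi\in[-1,1]^n$, possibly dependent on $\theta$, lies with probability at least $1-\alpha$ in a fixed nonempty subset of $[-1,1]^n$ of size at most $e^\beta$. Then*
$$\mathbb E[\theta\cdot\xi]/n\le\sqrt{2\beta/n}+2\alpha.$$

The proof is in the Appendix. In each instance, part (ii) with $\alpha=\beta=0$ rules out $K=0$, so we assume $K\ge1$.

*Proof of Theorem 5.1(a).* Put $n=d/2$ and $\gamma=\eta/4$. Given hidden signs $\theta_i,\omega_i,\omega_i'$, let $\pi$ be the law under which the pairs are independent and pair $i$ equals $(u,v)\in\{\pm1\}^2$ with probability
$$\tfrac14\big(1+\tfrac14\theta_iuv+\gamma\omega_iu+\gamma\omega_i'v\big).$$
Let $m_0$ be the equal mixture of $\pi$ and the uniform law on $\{\pm1\}^d$.

**Step 1: the denoiser.** At a query $(s,y)$, write $a_i=\tanh y_{2i-1}$ and $a_i'=\tanh y_{2i}$. The posterior weight of $\pi$ is
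$$\rho=\frac{\prod_ir_i}{1+\prod_ir_i},\qquad r_i=1+\tfrac14\theta_ia_ia_i'+\gamma\omega_ia_i+\gamma\omega_i'a_i'\in[\tfrac12,\tfrac32].$$
Differentiating in (1) gives
$$\big|D_{2i-1}-a_i\big|=\rho\,\frac{(1-a_i^2)\,\big|\theta_ia_i'/4+\gamma\omega_i\big|}{r_i}\le\rho\,\frac{|a_i'|+\eta}2,\tag{6}$$
and symmetrically for $D_{2i}$. Define $\widehat D$ by rounding each coordinate of $D-\tanh y$ toward zero to a multiple of $\eta$, and adding back $\tanh y$. Assumption 3.1 holds.

Call pair $i$ *heavy* if $\max(|a_i|,|a_i'|)\ge\eta$. By (6), the reply equals $\tanh y$ outside the heavy pairs, and everywhere if $\rho\le\eta$. Each coordinate has at most $2/\eta\le\eta^{-2}$ possible values. So a query with $H$ heavy pairs has at most $\eta^{-4H}$ possible replies, over all hidden signs.

A heavy pair has $\mathrm{Var}(r_i)\ge\eta^4/16$. For a fixed query, Lemma 8.1(i) and Markov's inequality give
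$$\mathbb P(\rho>\eta)\le\eta^{-1/2}e^{-\eta^4H/288}.\tag{7}$$

**Step 2: counting transcripts.** Set
$$\beta_0=\sqrt n,\qquad H_k=576\,\eta^{-4}\beta_k,\qquad\beta_{k+1}=\beta_k+4H_k\log(1/\eta)\le\eta^{-17}\beta_k.$$
We build lists $\mathcal T_k$ of transcripts of length $k$, starting from the empty transcript. If the query that follows a transcript in $\mathcal T_k$ has fewer than $H_k$ heavy pairs, extend the transcript by every possible reply. Otherwise extend it only by $\tanh y$. The lists do not depend on the hidden signs, and $|\mathcal T_k|\le e^{\beta_k}$.

By (7) and a union bound over $\mathcal T_k$, the true transcript first leaves the lists at step $k+1$ with probability at most $\eta^{-1/2}e^{-\beta_k}$.

Suppose that $K\le\log n/(68\log(1/\eta))$. Then $\beta_K\le n^{3/4}$, $K\le\log n$ and $1/\eta\le n$. With probability $1-o(1)$, the output therefore lies in a fixed set of at most $e^{n^{3/4}}$ points.

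**Step 3: the test.** Let $\chi$ be the projection onto $[-1,1]$, and take $f=\theta_i\chi(u)\chi(v)/2$ on pair $i$. Its mean under the data is $1/16$. By Lemma 8.1(ii), its mean under the sampler, averaged over the signs, is at most $o(1)$. The sampler is not accurate. ∎

For (b) and (c), put $\gamma=\eta/5$ and $t_0=\gamma^2/18$. Define the one-site laws
$$\nu_+=\tfrac12\big(\delta_{1/\sqrt2}+\delta_{-1/\sqrt2}\big),\qquad\nu_-=\tfrac12\delta_0+\tfrac14(\delta_1+\delta_{-1}),\qquad\nu_0=\tfrac12(\nu_++\nu_-).$$
For signs $\theta,\omega$, let $\nu_{\theta,\omega}(du)=(1+\gamma\omega u)\,\nu_\theta(du)$. For each of these laws write $z_\bullet(t,y)=\int e^{yu-tu^2/2}\nu_\bullet(du)$, and let $a_\theta=\partial_y\log z_\theta$. Since $|a_\theta|\le1$ and $0\le\partial_ya_\theta\le1$,
$$z_{\theta,\omega}=z_\theta\,(1+\gamma\omega a_\theta),\qquad|\partial_y\log z_{\theta,\omega}-a_\theta|\le2\gamma.\tag{8}$$

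**Lemma 8.2.** *The following hold for all $y\in\mathbb R$.*

*(i) If $t\le1$, then $z_\theta/z_-\le\exp(t\,a_\theta^2)$ for both signs $\theta$.*

*(ii) If $t>t_0$ and $\theta,\omega$ are independent uniform signs, then $z_{\theta,\omega}/z_0$ lies in $[0,4]$, has mean $1$, and has variance at least $c\gamma^8$ for an absolute constant $c>0$.*

The proof is in the Appendix.

*Proof of Theorem 5.1(b) and (c).* Let $\pi=\bigotimes_i\nu_{\theta_i,\omega_i}$. At a query $(s,y)$, write
$$a_i=a_{\theta_i}(s_i,y_i),\qquad v_i=a_i\mathbf 1_{\{|a_i|\ge\gamma\}},\qquad\Lambda=\prod_i(1+\gamma\omega_ia_i).$$
Let $H$ be the number of nonzero entries of $v$. The vector $v$ does not depend on $\omega$. By (8), it is within $3\gamma$ of the denoiser $D^\pi$ of $\pi$ in every coordinate. Lemma 8.1(i) gives
$$\mathbb E_\omega\sqrt\Lambda\le\exp\Big(-\frac{\gamma^2}{18}\sum_ia_i^2\Big).\tag{9}$$

**Step 1: the instances.** For (c), take $m_0=\pi$ and
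$$\widehat D=\ell v,\qquad\ell=\mathbf 1_{\{\Lambda\ge\gamma^2\}}.$$
Here $\Lambda$ is the likelihood ratio of $Y(s)$ under $\pi$ with respect to $\bigotimes_i\nu_{\theta_i}$. Hence $\Lambda<\gamma^2$ has probability at most $\gamma^2$ under the forward process. The mean squared error of each coordinate is at most $9\gamma^2+\gamma^2\le\eta^2$.

For (b), take $m_0=\frac13(\nu_0^{\otimes d}+\nu_-^{\otimes d}+\pi)$. Let $\rho$ be the posterior weight of $\pi$, and let $D^\circ$ be the denoiser of the equal mixture of the other two components. Set
$$\widehat D=(1-\ell)D^\circ+\ell v,\qquad\ell=\gamma\lfloor\rho/\gamma\rfloor.$$
Then $D-\widehat D=(\rho-\ell)(D^\pi-D^\circ)+\ell(D^\pi-v)$, whose coordinates are at most $5\gamma=\eta$ in absolute value.

In both cases, $\ell$ takes at most $2/\gamma$ values. The reply is a fixed function of the query, $\ell$ and $v$, and it does not involve $v$ when $\ell=0$.

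**Step 2: a fixed query.** Call every query in case (c) *ordinary*. In case (b), call a query ordinary if its common level satisfies $t\le t_0$. For such a query, Lemma 8.2(i) gives
$$\rho\le\prod_i\frac{z_{\theta_i,\omega_i}}{z_-}(t,y_i)\le\Lambda\exp\Big(t_0\sum_ia_i^2\Big).$$
Use (9), Markov's inequality and $\sum_ia_i^2\ge\gamma^2H$. In both cases, every fixed ordinary query satisfies
$$\mathbb P(\ell\ne0\mid\theta)\le\gamma^{-1}e^{-\gamma^4H/36}.\tag{10}$$
For any other fixed query, use $\rho\le\prod_i(z_{\theta_i,\omega_i}/z_0)(t,y_i)$. Lemmas 8.2(ii) and 8.1(i) give
$$\mathbb P(\ell\ne0)\le\gamma^{-1}e^{-c\gamma^8d/18}.\tag{11}$$

**Step 3: counting with $\theta$ fixed.** Given $\theta$, the transcript is determined by the successive values of $\ell$. All queries therefore belong to a set of size at most $(2/\gamma)^K$ that does not depend on $\omega$.

Put $H_*=\lceil C_1\gamma^{-5}K\rceil$, with $C_1$ a large absolute constant. By (10) and a union bound, except with probability $10^{-3}$, every ordinary query made has $\ell=0$ or $H<H_*$.

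**Step 4: counting over all signs.** Build lists of transcripts as follows. After an ordinary query, allow every value of $\ell$ and every $v$ with fewer than $H_*$ nonzero entries, each equal to $a_+$ or $a_-$ at its site. This gives at most $(2/\gamma)(2d+1)^{H_*}$ replies. After any other query, allow only the reply with $\ell=0$.

These lists do not depend on $(\theta,\omega)$. Each has size at most $e^\beta$, where $\beta=C_2\gamma^{-5}K^2\log d$ and $C_2$ is absolute. By Step 3 and (11), the true transcript leaves the lists with probability at most
$$\alpha=10^{-3}+Ke^\beta\gamma^{-1}e^{-c\gamma^8d/18}.$$

Suppose that $1\le K\le\eta^C\sqrt{d/\log d}$. Then $\eta^{-2C}\le d$, and also $\gamma\ge\eta^4$. For a large absolute constant $C$, it follows that
$$\beta\le d\,\min\big(10^{-5},\,c\gamma^8/36\big),\qquad\gamma^8d\ge\sqrt d.$$
Hence $\alpha=10^{-3}+o(1)$.

**Step 5: the test.** Take $f(\{i\},u)=\theta_i\min(|u|,1)$. By Lemma 8.1(ii), its mean under the sampler, averaged over the signs, is at most $0.007+o(1)$. Its averaged mean under the data is at least
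$$\frac13\cdot\frac12\Big(\frac1{\sqrt2}-\frac12\Big)>0.03.$$
The sampler is not accurate. ∎

## 9 Conclusion

The local statistics of any bounded distribution can be generated with polylogarithmically many denoiser evaluations. The concentration that makes this possible comes from a random spatial schedule, so none is needed from the data. For denoisers with inverse-logarithmic error, a nearly logarithmic cost is unavoidable, and a common noise level makes the cost polynomial.

Two questions remain open. The first is the exact power of $\log d$, which lies between $1$ and $3$. The second is whether exact denoisers allow a number of evaluations that is fully independent of $d$.

## A Appendix

### A.1 Proof of Lemma 7.1

The function $F$ is smooth and convex in $y$, and its gradient is bounded. Since $e^F$ solves the backward heat equation,
$$\partial_tF+\tfrac12\Delta F=-\tfrac12|\nabla F|^2.\tag{12}$$

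If $U\sim\nu$ and $Z$ is an independent standard Gaussian, then $TU+\sqrt TZ$ has density $e^{F(T,\cdot)}$ with respect to $\mathcal N(0,T\,\mathrm{Id})$. The drift $b$ is bounded and adapted. Girsanov's theorem and data processing therefore give
$$\mathrm{KL}\big(\mathrm{Law}(Y_T)\,\|\,\mathcal N(0,T\,\mathrm{Id})\big)\le\frac12\,\mathbb E\int_0^T|b_t|^2\,dt.$$
Hence the relative entropy in the lemma is at most
$$\frac12\,\mathbb E\int_0^T|b_t|^2\,dt-\mathbb E\,F(T,Y_T).\tag{13}$$

Introduce
$$V(t,y,b)=F(t+h,y+hb)-\frac h2|b|^2=\log\int\exp\Big(y\cdot x-\frac t2|x|^2-\frac h2|x-b|^2\Big)\,\nu(dx).$$
The second expression shows that $V(t,y,b)\le F(t,y)$. Jensen's inequality gives $V(0,0,0)\ge-\frac h2\int|x|^2d\nu$.

Write $a=\nabla F(t+h,y+hb)$ and $b'=g(t+h,y+hb)$. The generator of $(t,Y_t,b_t)$ applied to $V$ is
$$\mathcal LV=\partial_tV+b\cdot\nabla_yV+\tfrac12\Delta_yV+\frac{V(t,y,b')-V(t,y,b)}h.$$
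By (12), the first three terms sum to $a\cdot b-\frac12|a|^2$. By convexity of $F$, the last term is at least $a\cdot(b'-b)-\frac12|b'|^2+\frac12|b|^2$. Adding these gives
$$\mathcal LV\ge\tfrac12|b|^2-\tfrac12|a-b'|^2.$$

Now apply Itô's formula with jumps. The Brownian and compensated Poisson integrals have bounded integrands, so they have mean zero. Therefore
$$\mathbb E\,F(T,Y_T)\ge\mathbb E\,V(T,Y_T,b_T)\ge-\frac h2\int|x|^2d\nu+\frac12\,\mathbb E\int_0^T\Big(|b_t|^2-|g-\nabla F|^2(t+h,Y_t+hb_t)\Big)dt.$$
Substituting into (13) proves the lemma. ∎

### A.2 Proof of Lemma 7.2

We use the bounded differences inequality in exponential form [4, Section 6.1]. Let $\Phi$ be a function of independent variables that changes by at most $c_a$ when variable $a$ changes. Then
$$\log\mathbb E\,e^{\lambda(\Phi-\mathbb E\Phi)}\le\frac{\lambda^2}8\sum_ac_a^2.\tag{14}$$
With one variable, this is Hoeffding's lemma.

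**Step 1: bias.** Let $\zeta_0,\dots,\zeta_n$ be independent with law $L$, and let $L_n$ be the empirical measure of $\zeta_1,\dots,\zeta_n$. Put $m_u=uL_n+(1-u)L$. Let $m_u'$ be the same measure with $\zeta_1$ replaced by $\zeta_0$. By symmetry,
$$\begin{aligned}\mathbb E\,G(L_n)-G(L)&=\int_0^1\mathbb E\Big[\frac{\delta G}{\delta m}(m_u,\zeta_1)-\frac{\delta G}{\delta m}(m_u,\zeta_0)\Big]du\\&=\int_0^1\mathbb E\Big[\frac{\delta G}{\delta m}(m_u',\zeta_0)-\frac{\delta G}{\delta m}(m_u,\zeta_0)\Big]du.\end{aligned}$$
By the bound on the second derivative, the last integrand is at most $2u/n$ in absolute value. Hence
$$|\mathbb E\,G(L_n)-G(L)|\le1/n.\tag{15}$$

**Step 2: fluctuations.** Let $1\le j\le J$ and condition on $x$. Changing one window changes $G(L^j)$ by at most $2\cdot2^{-j}$. So $\Delta_j$ changes by at most $6\cdot2^{-j}$ for each of the first $2^{j-1}$ windows, and by at most $2\cdot2^{-j}$ for each of the next $2^{j-1}$. The sum of squares in (14) is $20\cdot2^{-j}$.

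By (15) with $L=L_x$, we have $|\mathbb E[\Delta_j\mid x]|\le3\cdot2^{-j}$. Apply (14) given $x$, and then Hoeffding's lemma to $\mathbb E[\Delta_j\mid x]$:
$$\log\mathbb E\,e^{\lambda(\Delta_j-\mathbb E\Delta_j)}\le\frac{\lambda^2}8\big(20\cdot2^{-j}+36\cdot4^{-j}\big)\le5\lambda^22^{-j}.$$

For $j=J+1$, the same argument gives $\frac{\lambda^2}8(4\cdot2^{-J}+4\cdot4^{-J})\le2\lambda^22^{-j}$. For $j=0$, the oscillation of $G$ is at most $2$, which gives $\lambda^2/2$. ∎

### A.3 Proof of Lemma 8.1

For (i), we have $(\sqrt r+1)^2\le9$, and so
$$1-\mathbb E\sqrt r=\tfrac12\,\mathbb E(\sqrt r-1)^2\ge\mathrm{Var}(r)/18.$$

For (ii), let $A$ be the fixed set. Then
$$\theta\cdot\xi\le\max_{a\in A}\theta\cdot a+2n\,\mathbf 1_{\{\xi\notin A\}}.$$
Each $a\in A$ satisfies $\mathbb Ee^{\lambda\theta\cdot a}\le e^{\lambda^2n/2}$. By Jensen's inequality, the maximum has mean at most $\inf_{\lambda>0}(\beta/\lambda+\lambda n/2)=\sqrt{2\beta n}$. ∎

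### A.4 Proof of Lemma 8.2

Write $k=\cosh(y/\sqrt2)$. Then
$$z_+=e^{-t/4}k,\qquad z_-=\tfrac12\big(1+e^{-t/2}\cosh y\big),\qquad2a_+^2=1-k^{-2}.$$
Comparing power series gives $\cosh y-1\ge2(k-1)$. Hence
$$e^{t/4}z_-=\cosh(t/4)+\tfrac12e^{-t/4}(\cosh y-1)\ge\cosh(t/4)+e^{-t/4}(k-1).\tag{16}$$

(i) The case $\theta=-$ is immediate. For $\theta=+$ and $t\le1$, (16) gives
$$\frac{z_+}{z_-}\le\frac k{1+e^{-t/4}(k-1)}\le1+(e^{t/4}-1)(1-k^{-1})\le1+t\,a_+^2.$$

(ii) Put $q=(z_--z_+)/(z_-+z_+)\in(-1,1)$. By (8),
$$z_{\theta,\omega}/z_0=(1-\theta q)(1+\gamma\omega a_\theta).$$
This variable lies in $[0,4]$ and has mean $1$. Its variance is at least
$$q^2+\tfrac12\gamma^2(1-q)^2a_+^2.$$

If $|y|\le t_0/8$, then (16) gives
$$\frac{z_-}{z_+}\ge\frac{\cosh(t_0/4)}{\cosh(t_0/8)}\ge\cosh(t_0/8)\ge1+\frac{t_0^2}{128},$$
so $q\ge t_0^2/300$.

If $|y|>t_0/8$, then $|a_+|=\tanh(|y|/\sqrt2)/\sqrt2\ge t_0/20$. In addition, one of $q$ and $1-q$ is at least $1/2$.

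Since $t_0=\gamma^2/18$, the variance is at least $c\gamma^8$ in both cases. ∎
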